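# An Exact Few-Step Law for Continuous Diffusion Language Models with Context-Aware Competition Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous diffusion language models are expected to need fewer denoising steps than masked ones, and their schedules are designed to spread the loss of token identity evenly over those steps. However, existing theory supports neither the expectation nor the design rule for general text at a fixed step budget. In this paper, we determine the worst-case likelihood of $K$-step continuous diffusion to leading order in $\ln V$, where $V$ is the vocabulary size. With near-orthogonal embeddings and an exact denoiser, suitably scheduled DDIM and DDPM inflate the perplexity of **every text distribution, at every length**, by a factor of at most
$$V^{\frac{1}{4K(K+1)}+o(1)}.$$
No deterministic schedule or linear multistep solver has a smaller exponent. The optimal schedule is unique, and it is uniform in the *square root* of logarithmic rank retention. A schedule uniform in logarithmic retention itself has exponent $1/(4K)$. Masked diffusion has exponent at least $1/(2K)$ in the long-sequence limit, even with adaptive unmasking and remasking. Matching the guarantee of $K$ continuous steps therefore takes at least $2K(K+1)$ masked steps. The proof extends competition thresholds from isolated tokens to arbitrary contexts, and bounds the sampling error by the cost of rounding these thresholds to the schedule.

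## 1 Introduction

Continuous diffusion generates text by denoising token embeddings [1, 4, 5, 6]. Much of its appeal over masked diffusion lies in the prospect of using only a few network calls. With so few calls, the placement of the noise levels is a central design choice.

Prior works place them by tracking token identity, through decoding error, rank or information gain [4, 5, 6, 7]. Jia et al. [1] analyze when competing tokens overtake an isolated source token. They show that near-orthogonal embeddings compress this competition into a narrow window, and they propose pacing diffusion by logarithmic rank retention. These statistics describe the corruption process. They leave open how context changes the competition, how a schedule affects the generated distribution, and whether the result is better than masking.

In this paper, we answer these questions for worst-case likelihood at large vocabulary size. We first show that each position of a typical sequence has a *contextual threshold* (Sec. 3.1). The denoiser returns the token's direction above this threshold and nearly zero below it. Up to lower-order terms, the thresholds add up to the surprisal of the sequence.

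Building on this description, we bound the probability that a sampler generates a given sequence (Sec. 3.2). A token whose threshold misses the schedule can still be generated at a nearby step if its noise is slightly more favorable. The resulting loss of log-likelihood is quadratic in the mismatch. Schedule design thus becomes a one-dimensional quantization problem, which has a closed-form solution (Sec. 3.3). Our contributions are as follows.

- We establish contextual competition thresholds for arbitrary text distributions, allowing sparse clusters of similar embeddings.
- We find the exact worst-case perplexity exponent of DDIM and DDPM as a function of the schedule. Its minimum is $1/(4K(K+1))$, which is optimal among linear solvers.
- We prove a quadratic separation in worst-case step count from masked diffusion, with exact denoisers on both sides (Sec. 4).

## 2 Related Work

### 2.1 Discrete Diffusion Language Models

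The error of parallel unmasking is governed by the information profile of the text [8, 9, 10]. For length $n$, the KL divergence after $K$ steps is at most $(n/K)\ln V$ [9]. Chen, Cong and Li [10] use maximum-distance-separable codes for lower bounds. Our masked lower bound borrows this idea and stacks codes of all rates to handle adaptive selection and remasking.

### 2.2 Continuous Diffusion Language Models

Schedules have been based on information gain [4, 5], token identity [1, 6, 7] and the variance of the training loss [11]. Near-orthogonality is observed in pretrained embeddings [1], and cross-entropy training produces embeddings whose decoding error resembles that of one-hot vectors [12].

The closest comparison between paradigms is due to Chen and Wang [13], building on Xun and Price [14]. For random codes on the hypercube, they give a Gaussian sampler with $\widetilde O(\sqrt n)$ calls, while an adversarial approximate masked denoiser forces $\widetilde\Omega(n)$ calls. For general text, their Gaussian KL bound is first order in $1/K$. Our upper bound is second order, holds for every text, and applies to standard samplers with a constant number of calls. It concerns likelihood, whereas their separation concerns small total variation.

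### 2.3 Sampling Theory

General KL bounds that are linear in the dimension are first order in $1/K$ [15]. Total variation bounds of order $\text{dimension}/K$ [16] give no information when $K$ is fixed. KL rates of order $\text{dimension}/K^2$ are known under smoothness assumptions [17], which token distributions need not satisfy.

Our thresholds adapt the lexicographically optimal base of a polymatroid [18] to pointwise surprisal. Related chains of subsets describe nonhierarchical random energy models [19], and random energy models have been used to study phase transitions in Gaussian estimation [20]. Recovering overlaps from a free energy by convexity is a standard technique in that literature.

## 3 Theoretical Analysis

Write $L=\ln V$. All limits take $V\to\infty$ with $K$ fixed. The length $n$, the dimension $d$ and the text distribution $p$ on $[V]^n$ may depend arbitrarily on $V$. Our bounds are therefore uniform in $n$ and $p$.

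### 3.1 Competition in Context

**Directional geometry.** Tokens have unit directions $u_1,\dots,u_V\in\mathbb R^d$. We assume throughout that the vocabulary is *near-orthogonal* in the following sense.

- Distinct tokens have similarity $u_j^\top u_l\le a_{\max}$, for a constant $a_{\max}<1$.
- There are $\mu=o(1)$ and $D=V^{o(1)}$ such that each neighborhood $\mathcal N(j)=\{l:|u_j^\top u_l|>\mu\}$ has at most $D$ elements.

This formalizes the near-orthogonal bulk with sparse neighbors measured in [1]. It includes one-hot embeddings and, with high probability, random directions with $d/L\to\infty$.

Let $e(x)=(u_{x_1},\dots,u_{x_n})$. After rescaling, a corrupted sequence is $y=h\,e(x)+Z$ with $Z\sim N(0,I_{nd})$. The signal amplitude $h$ equals $\sqrt d/\kappa$, where $\kappa$ is the effective noise magnitude of [1]. We write
$$h=s\sqrt{2L}$$
and call $s$ the *level*. The posterior and the exact denoiser are
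$$\pi_h(x\mid y)\propto p(x)\,e^{h\langle y,e(x)\rangle},\qquad m_h(y)=\sum_x\pi_h(x\mid y)\,e(x).$$

**Contextual thresholds.** For $S\subseteq[n]$, let $p(x_S)$ be the marginal probability of the tokens of $x$ in $S$. Let $p(\mathcal N_S(x))$ be the probability that a sample from $p$ lies in $\mathcal N(x_i)$ at every $i\in S$. For a vector $\alpha$, write $\alpha(S)=\sum_{i\in S}\alpha_i$. A *sublevel set* is a set of the form $\{i:\alpha_i<t\}$.

**Proposition 1 (Contextual thresholds).** *Each $x$ in the support of $p$ can be assigned $\alpha=\alpha(x)\in[0,1]^n$ and $\Delta=\Delta(x)\ge0$, with $\mathbb E_p\Delta=o(nL)$, such that:*

1. *$L\alpha([n])\le-\ln p(x)$;*
2. *$\ln p(x_S)\ge-L\alpha(S)-\Delta$ for every sublevel set $S$;*
3. *$\ln p(\mathcal N_T(x))\le-L\alpha(T)+\Delta$ for every $T\subseteq[n]$.*

Thus $L\alpha_i$ is the share of the surprisal carried by position $i$ (Appendix A.1). For example, two copies of one uniform token each have threshold about $1/2$.

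**Denoiser response.** A few-step sampler visits states in which different positions carry different amounts of signal. For $A\in\mathbb R^n$, put $e_A=(A_iu_{x_i})_{i\le n}$, and write $e_S$ when $A$ is the indicator of $S$. Define the critical amplitude
$$\psi(\alpha,s)=\frac12\Big(\frac{\alpha}{s}+s\Big).$$
We call $(A,S)$ *$\delta$-separated at level $s$* if $S$ is a sublevel set and
$$A_i\ge\psi(\alpha_i,s)+\delta\quad(i\in S),\qquad \max\{A_i,s\}\le\psi(\alpha_i,s)-\delta\quad(i\notin S).\tag{1}$$

**Proposition 2 (Denoiser response).** *Fix $s,\delta,C>0$. Let $x\sim p$, and let $A\in[0,C]^n$ and $S$ be functions of $x$ that are $\delta$-separated at level $s$. Then*
$$\mathbb E\,\big\|m_h\big(\sqrt{2L}\,e_A+Z\big)-e_S\big\|^2=o(n).$$

The proof is in Appendix A.2. Under ordinary corruption $A_i=s$, so, away from ties, position $i$ is resolved when $s^2>\alpha_i$.

### 3.2 Few-Step Likelihood

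**Sampler.** Fix levels $0<s_1<\dots<s_K$ and constants $\rho_k\in(0,1]$. Put $h_k=s_k\sqrt{2L}$ and $m_k=m_{h_k}(y_k)$. With independent standard Gaussian vectors $\xi_k$, set
$$y_1=\xi_1,\qquad y_{k+1}=h_{k+1}m_k+\rho_k(y_k-h_km_k)+\sqrt{1-\rho_k^2}\,\xi_{k+1}.\tag{2}$$
The choice $\rho_k=1$ is DDIM [2], and $\rho_k=s_k/s_{k+1}$ is DDPM [3].

At the $K$-th call, each position is decoded greedily from its posterior marginal. The output is then *smoothed*: each token is independently replaced by a uniform token with probability $1/V$. Let $q$ be the output law. The quantity $\mathrm{KL}(p\|q)/(nL)$ is the *perplexity exponent*, since the per-token perplexity of $q$ on $p$ exceeds the optimum by the factor $V^{\mathrm{KL}(p\|q)/(nL)}$.

**Cost of a mismatch.** Gaussian noise supplies amplitude $z\sqrt{2L}$ along a prescribed direction with probability $V^{-z^2+o(1)}$. A token with threshold $\alpha$ needs amplitude $\psi(\alpha,s_k)$ at step $k$, while its share of the probability of $x$ is $V^{-\alpha}$. This suggests the loss
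$$\ell_s(\alpha)=\min_k\psi(\alpha,s_k)^2-\alpha=\min_k\frac{(\alpha-s_k^2)^2}{4s_k^2},\qquad \mathcal E(s)=\sup_{0<\alpha<1}\ell_s(\alpha).\tag{3}$$
The next theorem shows that dependence between tokens adds nothing to this loss at leading order.

**Theorem 1 (Few-step likelihood).** *For every text distribution, the sampler (2) satisfies*
$$\frac{\mathrm{KL}(p\|q)}{nL}\le\mathbb E_{x\sim p}\Big[\frac1n\sum_{i=1}^n\ell_s(\alpha_i(x))\Big]+o(1)\le\mathcal E(s)+o(1).$$

The main obstacle is stability. Small denoising errors can be amplified by later steps, and DDIM has no fresh noise to absorb them. We therefore construct the noise that generates $x$ backward, through the inverse sampler maps, which are nonexpansive (Appendix A.3).

**Matching lower bound.** A *linear solver* makes $K$ calls at deterministic amplitudes $h_k=(s_k+o(1))\sqrt{2L}\ge0$, where $s_k\in[0,\infty)$, on inputs
$$y_k=G_k+\sum_{j<k}w_{kj}m_j,\qquad |w_{kj}|=O(\sqrt L).$$
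The weights are deterministic. Each $G_k$ is standard Gaussian. The noise is i.i.d. across positions and may have any dependence across steps. Decoding is as above. This class contains (2) and exponential multistep solvers with bounded coefficients. Terms of (3) with $s_k=0$ are read as $+\infty$.

**Theorem 2 (Lower bound).** *Let $\sigma_k=\min\{s_k,1\}$. For every linear solver and every length,*
$$\sup_p\frac{\mathrm{KL}(p\|q)}{nL}\ge\min\{\mathcal E(\sigma),1\}-o(1).$$

The proof places rare decoy tokens at each scheduled level (Appendix A.4).

### 3.3 Square-Root Retention Scheduling

**Optimal schedule.** The two theorems determine the worst case exactly (Appendix A.5).

**Corollary 1 (Exact few-step law).** *Let $0<s_1<\dots<s_K\le1$, and put $s_0=0$ and $s_{K+1}=1/s_K$. Then*
$$\mathcal E(s)=\frac14\max_{0\le k\le K}(s_{k+1}-s_k)^2.\tag{4}$$
*Whenever this is at most $1$, it is the limiting worst-case perplexity exponent of (2), for every choice of the $\rho_k$. The smallest exponent of any linear solver is*
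$$\frac1{4K(K+1)}.$$
*It is attained by (2), and the only set of levels that attains it is*
$$s_k=\frac{k}{\sqrt{K(K+1)}},\qquad k=1,\dots,K.$$

**Retention statistics.** Let $M$ count the candidates that outrank an isolated source token at amplitude $h$. Let $M_{\rm end}$ be the count for the same noise at $h=0$. Conditionally on $M_{\rm end}>0$, the statistics of [1] are
$$P=\Pr[M=0],\qquad Q=\mathbb E\Big[1-\frac M{M_{\rm end}}\Big],\qquad Q_{\log}=\mathbb E\Big[1-\frac{\ln(1+M/2)}{\ln(1+M_{\rm end}/2)}\Big].$$

**Proposition 3 (Retention limits).** *At a fixed level $s>0$, we have $Q_{\log}\to\min\{s^2,1\}$ and $Q\to1$. Moreover, $P\to0$ if $s<1$ and $P\to1$ if $s>1$.*

Of these three statistics, only logarithmic retention distinguishes the levels in $(0,1)$ (Appendix A.6). This supports its selection in [1]. The optimal grid, however, is
$$Q_{\log}=\frac{k^2}{K(K+1)},\qquad k=1,\dots,K,$$
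which is uniform in $\sqrt{Q_{\log}}$. With four calls, the retention values are $0.05$, $0.2$, $0.45$ and $0.8$.

## 4 Comparison with Masked Diffusion

**Masked samplers.** In each of $K$ rounds, a masked sampler fills some positions with tokens proposed there in earlier rounds and masks the rest. The denoiser proposes one token at each masked position, independently from the exact conditional marginals. It proposes uniform tokens if the context has probability zero.

The output takes one proposal at each position and may be smoothed as above. The selection rules are arbitrary, so confidence-based unmasking and remasking are included.

**Theorem 3 (Masked lower bound).** *For each fixed $n$ there are text distributions $p$ on which every $K$-round masked sampler has*
$$\frac{\mathrm{KL}(p\|q)}{nL}\ge\frac1{2K}-\frac1{2n}-o(1).$$

The proof is in Appendix B.

**Overall comparison.** Table 1 collects the exponents. For its third row, Proposition 3 and monotonicity in $h$ show that interior quantiles of $P$ have $s\to1$ and those of $Q$ have $s\to0$. Adding calls at pure noise or at levels $s\ge1$ still leaves every $\sigma_k\in\{0,1\}$, so Theorem 2 applies with $\mathcal E(\sigma)\ge1/4$.

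*Table 1. Worst-case perplexity exponents. The masked row is the long-sequence limit.*

| Sampler and schedule | Exponent | $K=4$ |
|---|---|---|
| Continuous, uniform in $\sqrt{Q_{\log}}$ as in Corollary 1 | $1/(4K(K+1))$ | $1/80$ |
| Continuous, uniform in $Q_{\log}$ ($s_k^2=k/K$) | $1/(4K)$ | $1/16$ |
| Continuous, uniform in $P$ or $Q$ | $\ge1/4$ | $\ge1/4$ |
| Masked, any selection rule | $\ge1/(2K)$ | $\ge1/8$ |

## 5 Conclusion

Context assigns each token a competition threshold, and a continuous sampler pays at most quadratically for missing it. This yields the exact worst-case perplexity exponent of few-step DDIM and DDPM, a unique optimal schedule, and a quadratic saving in steps over masked diffusion. The near-orthogonality that compresses identity decay also drives this saving, because it makes the drift at unresolved positions negligible.

## Limitations

The results are asymptotic in $\ln V$, and we do not claim that the lower-order terms are small at present vocabulary sizes. They assume an exact denoiser, including on inputs that are rare during training. They bound the likelihood of data and do not imply small total variation or the validity of typical samples.

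Optimality is proved among linear solvers with a deterministic schedule shared by all positions. The normalized spherical update and mask-biased endpoint of [1] fall outside this class. We do not address training schedules.

## Appendix A Details of Theoretical Analysis

The proofs appear in the order of their statements. We use Gaussian integration by parts and three standard facts.

- **(G1)** If $f$ is $b$-Lipschitz and $Z$ is standard Gaussian, then $\Pr[f(Z)\le\mathbb Ef(Z)-t]\le e^{-t^2/(2b^2)}$ for $t\ge0$ [21].
- **(G2)** The maximum of $g$ jointly Gaussian standard variables has mean at most $\sqrt{2\ln g}$. If their correlations are at most $\mu$, the Sudakov–Fernique inequality gives mean at least $(1-o(1))\sqrt{2(1-\mu)\ln g}$ as $g\to\infty$ [22].
- **(G3)** If $\gamma$ is Gaussian with identity covariance, then the Wasserstein distance satisfies $W_1(\nu,\gamma)\le\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$ [23].

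Greedy selection gives a subvocabulary $\mathcal V_0$ of size at least $V/D$ whose pairwise similarities have absolute value at most $\mu$.

### A.1 Contextual Thresholds

**Construction.** Fix $x$ in the support of $p$, and put $F(S)=-\ln p(x_S)$ and $J=\lfloor L\rfloor$. Start from $U_0=\varnothing$. For $j=1,\dots,J$, let $U_j$ minimize $F(U)-j|U|$ over $U\supseteq U_{j-1}$, with ties broken by a fixed rule. Set $U_{J+1}=[n]$ and $I_j=U_j\setminus U_{j-1}$. Define $\alpha_i=(j-1)/L$ for $i\in I_j$.

Minimality of $U_j$ and of $U_{j-1}$ gives, respectively,
$$F(U_j)-F(U_{j-1})\le j|I_j|\qquad(j\le J),\tag{A.1}$$
$$F(U_{j-1}\cup T)-F(U_{j-1})\ge(j-1)|T|\qquad(T\subseteq I_j,\ j\le J+1).\tag{A.2}$$
For $j=1$, (A.2) just says $F\ge0$. Summing (A.2) with $T=I_j$ proves item 1 of Proposition 1.

**Error terms.** Define
$$e^{\Delta_1}=\max_S\frac{V^{-|S^c|}}{p(x_{S^c}\mid x_S)},\qquad e^{\Delta_2}=\max_T\frac{p(\mathcal N_T(x))}{p(x_T)},\qquad e^{\Delta_3}=\max_{T,(I'_j)}\frac{p(x_T)}{\prod_jp(x_{T\cap I'_j}\mid x_{I'_{<j}})}.$$
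The last maximum runs over $T\subseteq[n]$ and ordered partitions of $[n]$ into $J+1$ possibly empty blocks. Each maximum contains a term equal to $1$, so each $\Delta_r\ge0$.

We bound the mean of each ratio under $x\sim p$, for fixed sets.

- A ratio of the first type has mean at most $1$.
- A ratio of the second type has mean at most $D^{|T|}$, because the neighbor relation is symmetric.
- A ratio of the third type, multiplied by $p(x)$, equals
$$p(x_T)\prod_jp\big(x_{I'_j\setminus T}\mid x_{I'_{<j}},x_{I'_j\cap T}\big).$$
Summing over $x_{I'_j\setminus T}$ in decreasing order of $j$, and then over $x_T$, gives at most $1$.

Put $\Delta=n+\Delta_1+\Delta_2+\Delta_3$. Bounding each maximum by a sum and applying Jensen's inequality,
$$\mathbb E\Delta\le n\big[1+\ln2+\ln(1+D)+\ln(2J+2)\big]=o(nL).$$

**Proof of items 2 and 3.** Every sublevel set is some $U_j$. For $j\le J$, summing (A.1) gives $F(U_j)\le L\alpha(U_j)+|U_j|$. Also,
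$$F([n])\le F(U_J)+L|I_{J+1}|+\Delta_1\le L\alpha([n])+n+\Delta_1.$$
This proves item 2. Finally, (A.2) gives
$$p(\mathcal N_T(x))\le e^{\Delta_2+\Delta_3}\prod_jp(x_{T\cap I_j}\mid x_{U_{j-1}})\le e^{\Delta-L\alpha(T)}.\qquad\square$$

### A.2 Denoiser Response

Assume the hypotheses of Proposition 2. Write $m=m_h$ and $v=\sqrt{2L}\,e_A$, and define
$$\Xi(y)=\operatorname{div}m(y)-\langle y-v,\,m(y)-e_S\rangle.\tag{A.3}$$
For each $x$, integration by parts gives $\mathbb E_Z\,\Xi(v+Z)=0$. We prove the proposition together with a one-sided stability statement for this identity.

**Lemma 1.** *If $\nu^x$ are laws on $\mathbb R^{nd}$ with $\mathbb E_xW_1(\nu^x,N(v,I))=o(\sqrt{nL})$, then $\mathbb E_x\int\Xi\,d\nu^x\le o(n\sqrt L)$.*

Let
$$\Lambda(y)=\ln\sum_{x'}p(x')\,e^{h\langle y,e(x')\rangle}.$$
This function is convex and $h\sqrt n$-Lipschitz, with $\nabla\Lambda=hm$ and $\operatorname{div}m=h(n-\|m\|^2)$. Expectations below are over both $x$ and $Z$.

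**Upper bound on the free energy.** We claim that, for any uniformly bounded $A'=A'(x)\ge0$ and any $t\in[0,1]$,
$$\mathbb E\Lambda\big(\sqrt{2L}\,e_{A'}+tZ\big)\le L\,\mathbb E\sum_i\max\{2sA'_i-\alpha_i,\ t^2s^2\}+o(nL).\tag{A.4}$$

Put $\zeta_i=\max_{j\in\mathcal N(x_i)}|\langle Z_i,u_j\rangle|$. By (G2), $\mathbb E\zeta_i\le\sqrt{2\ln(2D)}=o(\sqrt L)$. For a sequence $x'$, let $T=\{i:x'_i\in\mathcal N(x_i)\}$. Its exponent in $\Lambda$ is at most
$$2LsA'(T)+th\sum_{i\notin T}\langle Z_i,u_{x'_i}\rangle+\sum_i\big(h\zeta_i+2Ls\mu A'_i\big).$$
The last sum does not depend on $x'$ and has mean $o(nL)$.

For the remaining terms, apply Jensen's inequality in $Z$ and group the sequences by $T$. For fixed $x$, this gives the bound
$$\ln\sum_Tp(\mathcal N_T(x))\exp\big(2LsA'(T)+Lt^2s^2|T^c|\big).$$
There are $2^n$ sets $T$, so item 3 of Proposition 1 proves (A.4).

**Lower bound on the free energy.** Define
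$$\Gamma=L\sum_{i\in S}(2sA_i-\alpha_i)+Ls^2|S^c|.$$
We claim that
$$\mathbb E\Lambda(v+Z)\ge\mathbb E\Gamma-o(nL).\tag{A.5}$$

First let $A^\circ$ equal $A$ on $S$ and $s$ outside $S$. For a deterministic set $T$, put $y^\circ=h\,e(x_{T^c})+Z_{T^c}$ and
$$\mathcal R_T=\sum_{x'_{T^c}}p(x'_{T^c}\mid x_T)\exp\big(h\langle y^\circ,e(x'_{T^c})\rangle-|T^c|h^2/2\big).$$
Conditionally on $x_T$, this is the density of $y^\circ$ relative to the standard Gaussian, evaluated at $y^\circ$. Hence $\mathbb E\mathcal R_T^{-1}=1$, and $\mathbb E\min_T\ln\mathcal R_T\ge-n\ln2$.

Restricting the sum in $\Lambda$ to $x'_S=x_S$ gives
$$\Lambda\big(\sqrt{2L}\,e_{A^\circ}+Z\big)\ge\ln p(x_S)+2LsA(S)+h\langle Z,e_S\rangle+Ls^2|S^c|+\ln\mathcal R_S.$$
The noise term has mean zero, because $S$ depends only on $x$. By item 2 of Proposition 1, the right side has mean at least $\mathbb E\Gamma-o(nL)$.

To pass from $A^\circ$ to $A$, put $\beta=\min\{\delta/s,s/C\}$ and $A'=A^\circ+\beta(A^\circ-A)$. Then $A'=A$ on $S$, and $0\le A'_i\le s+\delta\le\psi(\alpha_i,s)$ outside $S$. Thus (A.4) with $t=1$ gives $\mathbb E\Lambda(\sqrt{2L}\,e_{A'}+Z)\le\mathbb E\Gamma+o(nL)$. By convexity,
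$$\beta\Lambda(v+Z)\ge(1+\beta)\Lambda\big(\sqrt{2L}\,e_{A^\circ}+Z\big)-\Lambda\big(\sqrt{2L}\,e_{A'}+Z\big).$$
Taking expectations proves (A.5).

**Proof of Proposition 2 and Lemma 1.** Fix $0<\varepsilon\le\min\{1,\delta/(2s)\}$ and put $w=y-v+2he_S$. Expanding (A.3),
$$\Xi(y)+h\|m(y)-e_S\|^2=h(n+|S|)+\langle y-v,e_S\rangle-\langle m(y),w\rangle.$$
By convexity of $\Lambda$, this is at most
$$R(y):=h(n+|S|)+\langle y-v,e_S\rangle-\frac{\Lambda(y)-\Lambda(y-\varepsilon w)}{\varepsilon h}.\tag{A.6}$$
Since $y-\varepsilon w=v-2\varepsilon he_S+(1-\varepsilon)(y-v)$, the function $R$ is $(2\sqrt n/\varepsilon)$-Lipschitz.

Take $y=v+Z$, and apply (A.4) with $A'=A-2\varepsilon s\mathbf 1_S$ and $t=1-\varepsilon$. By (1), the first entry of the maximum is the larger on $S$, and the second is the larger outside $S$. Therefore
$$\mathbb E\Lambda(y-\varepsilon w)\le\mathbb E\big[\Gamma-\varepsilon h^2(n+|S|)\big]+\tfrac12\varepsilon^2h^2n+o(nL).$$
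Together with (A.5), this yields
$$\mathbb ER(v+Z)\le\tfrac12\varepsilon hn+o(n\sqrt L).$$

Since $\mathbb E\,\Xi(v+Z)=0$, we obtain $\mathbb E\|m(v+Z)-e_S\|^2\le\varepsilon n/2+o(n)$. Since $\Xi\le R$, we also obtain
$$\mathbb E_x\int\Xi\,d\nu^x\le\mathbb ER(v+Z)+\frac{2\sqrt n}{\varepsilon}\,\mathbb E_xW_1(\nu^x,N(v,I))\le\tfrac12\varepsilon hn+o(n\sqrt L).$$
Both statements follow because $\varepsilon$ can be arbitrarily small. $\square$

### A.3 Few-Step Likelihood

This section proves Theorem 1.

**The sampler as a composition of invertible maps.** Collect the noise in $\omega_1=(\xi_1,\dots,\xi_K)\in\mathbb R^{Knd}$, and let $\Pi_k$ extract its $k$-th component. Define
$$B_1=\Pi_1,\qquad B_{k+1}=\rho_kB_k+\sqrt{1-\rho_k^2}\,\Pi_{k+1}.$$
Then $B_jB_k^\top=r_{jk}I$, where $r_{kk}=1$ and $r_{jk}=r_{kj}=\rho_j\cdots\rho_{k-1}\in(0,1]$ for $j<k$.

For $k<K$, put $\lambda_k=h_{k+1}/\rho_k-h_k$, which is positive and $O(\sqrt L)$. Set
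$$\Phi_k(\omega)=\omega+\lambda_kB_k^\top m_{h_k}(B_k\omega),\qquad\omega_{k+1}=\Phi_k(\omega_k).$$
The maps $\Phi_1,\dots,\Phi_k$ leave component $k+1$ unchanged. It follows that $y_k=B_k\omega_k$ satisfies (2).

Each $\Phi_k$ is the identity plus the gradient of a smooth convex function. It is therefore a diffeomorphism with a $1$-Lipschitz inverse.

**Assigning positions to steps.** Fix a small $\tau>0$. Given $x$, define
$$S_0=\varnothing,\qquad S_k=\{i:\alpha_i<s_ks_{k+1}+\tau\}\quad(1\le k<K),\qquad S_K=[n].$$
For $i\in S_k\setminus S_{k-1}$, put $z_i=\psi(\alpha_i,s_k)+\tau^2$. Let $z^{(k)}$ be the restriction of $z$ to $S_k\setminus S_{k-1}$, extended by zero. Define
$$v_1=\sqrt{2L}\sum_kB_k^\top e_{z^{(k)}},\qquad v_{k+1}=v_k+\lambda_kB_k^\top e_{S_k},\qquad\gamma_k=N(v_k,I).$$
Different positions occupy orthogonal coordinates, so $\|v_1\|^2/2=L\sum_iz_i^2$.

For $l<j$ we have $\lambda_lr_{lj}=h_{l+1}r_{l+1,j}-h_lr_{lj}$. Telescoping gives $B_jv_j=\sqrt{2L}\,e_{A^{(j)}}$, where, for $i\in S_k\setminus S_{k-1}$,
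$$A^{(j)}_i=\begin{cases}r_{jk}z_i,&j\le k,\\ s_j+r_{kj}(z_i-s_k),&j>k.\end{cases}$$

We check that $(A^{(j)},S_j)$ is $\delta$-separated at level $s_j$, for some $\delta>0$ depending only on $\tau$ and the schedule. Abbreviate $\alpha=\alpha_i$ and $\psi_j=\psi(\alpha,s_j)$, and note that
$$\psi_j-\psi_k=\tfrac12(\alpha-s_js_k)\Big(\frac1{s_j}-\frac1{s_k}\Big).\tag{A.7}$$

- **Case $j<k$.** Here $\alpha\ge s_js_k+\tau$. Hence $\psi_j-z_i\ge\frac\tau2(s_j^{-1}-s_k^{-1})-\tau^2>0$ and $\psi_j-s_j\ge(s_k-s_j)/2$. Also $0\le A_i^{(j)}\le z_i$.
- **Case $j=k$.** The margin is $\tau^2$.
- **Case $j>k$.** The margin $A_i^{(j)}-\psi_j$ is affine in $r_{kj}\in[0,1]$. At $r_{kj}=0$ it equals $(s_j^2-\alpha)/(2s_j)$, which is bounded away from zero because $\alpha<s_ks_{k+1}+\tau$. At $r_{kj}=1$ it is at least $(s_j-s_k)/2$, by (A.7).

All these amplitudes are nonnegative and uniformly bounded. Proposition 2 and Lemma 1 therefore apply at every step.

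Equation (A.7) also gives $\psi_k\le\min_j\psi_j+\tau/(2s_1)$. With item 1 of Proposition 1, we obtain
$$\tfrac12\|v_1\|^2\le-\ln p(x)+L\sum_i\ell_s(\alpha_i)+O(\tau nL),\tag{A.8}$$
where the implied constant depends only on the schedule.

**Pulling back the final state.** For each $x$, let $\nu_K=\gamma_K$, and let $\nu_k$ be the image of $\nu_{k+1}$ under $\Phi_k^{-1}$. We prove by backward induction that
$$\mathbb E_x\mathrm{KL}(\nu_k\|\gamma_k)=o(nL).\tag{A.9}$$
This is trivial for $k=K$. Suppose it holds for $k+1$, and write $g(y)=m_{h_k}(y)-e_{S_k}$. Then
$$\Phi_k(\omega)-v_{k+1}=\omega-v_k+\lambda_kB_k^\top g(B_k\omega).\tag{A.10}$$
Since $\Phi_k^{-1}$ is $1$-Lipschitz,
$$W_1(\nu_k,\gamma_k)\le W_1\big(\nu_{k+1},(\Phi_k)_\#\gamma_k\big)\le W_1(\nu_{k+1},\gamma_{k+1})+\lambda_k\int\|g(B_k\omega)\|\,d\gamma_k.$$
By (G3), the induction hypothesis and Proposition 2, the right side has mean $o(\sqrt{nL})$ over $x$. Projection by $B_k$ does not increase $W_1$. Lemma 1 thus gives
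$$\mathbb E_x\int\Xi_k(B_k\omega)\,d\nu_k\le o(n\sqrt L),$$
where $\Xi_k$ is (A.3) at step $k$.

The Jacobian of $m_{h_k}$ is positive semidefinite, so $\ln\det\nabla\Phi_k(\omega)\le\lambda_k\operatorname{div}m_{h_k}(B_k\omega)$. The change-of-variables formula and (A.10) give, with $y=B_k\omega$,
$$\begin{aligned}\mathrm{KL}(\nu_k\|\gamma_k)-\mathrm{KL}(\nu_{k+1}\|\gamma_{k+1})&=\int\Big[\ln\det\nabla\Phi_k-\lambda_k\langle y-B_kv_k,g(y)\rangle-\tfrac12\lambda_k^2\|g(y)\|^2\Big]d\nu_k\\&\le\lambda_k\int\Xi_k(y)\,d\nu_k.\end{aligned}$$
Averaging over $x$ proves (A.9).

Let $\mathsf P$ be the law of $\omega_K$ under the sampler. KL divergence is invariant under diffeomorphisms, so
$$\mathrm{KL}(\gamma_K\|\mathsf P)=\mathrm{KL}(\nu_1\|N(0,I))=\mathrm{KL}(\nu_1\|\gamma_1)+\tfrac12\|v_1\|^2+\int\langle v_1,\omega-v_1\rangle\,d\nu_1.$$
The last term is at most $\|v_1\|W_1(\nu_1,\gamma_1)$, and $\|v_1\|=O(\sqrt{nL})$. By (A.9) and (G3),
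$$\mathbb E_x\mathrm{KL}(\gamma_K\|\mathsf P)\le\tfrac12\mathbb E_x\|v_1\|^2+o(nL).\tag{A.11}$$

**Decoding.** If the greedy token at position $i$ differs from $x_i$, then $x_i$ has posterior mass at most $1/2$. The $i$-th component of the denoiser is then at distance at least $(1-a_{\max})/2$ from $u_{x_i}$.

Let $\mathrm{err}$ count such positions. Since $S_K=[n]$, Proposition 2 gives $\mathbb E_x\mathbb E_{\gamma_K}\mathrm{err}=o(n)$. After smoothing, the conditional probability of outputting $x$ is at least $(1-1/V)^nV^{-2\,\mathrm{err}}$. Jensen's inequality therefore yields
$$-\ln q(x)\le\mathrm{KL}(\gamma_K\|\mathsf P)+2L\,\mathbb E_{\gamma_K}\mathrm{err}-n\ln(1-1/V).$$
Combining this with (A.8) and (A.11),
$$\mathrm{KL}(p\|q)\le L\,\mathbb E_x\sum_i\ell_s(\alpha_i)+O(\tau nL)+o(nL).$$
Let $V\to\infty$ and then $\tau\to0$. The second inequality of the theorem holds because $\ell_s$ is continuous on $[0,1]$. $\square$

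### A.4 Lower Bound for Linear Solvers

This section proves Theorem 2. It suffices to treat $n=1$. For a product text distribution, the solver acts independently on the positions and KL divergence adds.

**The text.** Fix $\alpha\in(0,1)$ with $\ell_\sigma(\alpha)>0$. Choose $z$ with
$$\sqrt\alpha<z<\min_k\psi(\alpha,\sigma_k).$$
Put $N=\lceil L\rceil$. Inside $\mathcal V_0$, choose disjoint sets $\mathcal A,\mathcal C_1,\dots,\mathcal C_K$. The set $\mathcal A$ has $\lfloor V^\alpha\rfloor$ elements. Each $\mathcal C_k$ consists of $N$ groups of size
$$\Big\lceil\min\Big\{V^{\sigma_k^2},\frac{V}{4KND}\Big\}\Big\rceil=V^{\sigma_k^2+o(1)}.$$
These sets fit for large $V$. Define
$$p=\Big(1-\frac1L\Big)\mathrm{Unif}(\mathcal A)+\frac1{KL}\sum_k\mathrm{Unif}(\mathcal C_k).$$

**A strong decoy at every step.** Let $f_k(y)$ be the average, over the groups of $\mathcal C_k$, of the largest $\langle y,u_c\rangle$ in the group. An average of $N$ distinct directions from $\mathcal V_0$ has norm at most $b=\sqrt{\mu+1/N}=o(1)$. Hence $f_k$ is $b$-Lipschitz.

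By (G1) and (G2), outside an event of probability $K/V$,
$$f_k(G_k)\ge(\sigma_k-o(1))\sqrt{2L}\quad\text{for all }k.$$
Since $\|y_k-G_k\|=O(\sqrt L)$, the same bound holds for $f_k(y_k)$. Thus some $c\in\mathcal C_k$ has unnormalized posterior weight
$$p(c)\,e^{h_k\langle y_k,u_c\rangle}\ge V^{2s_k\sigma_k-\sigma_k^2-o(1)}.\tag{A.12}$$

**The tokens of $\mathcal A$ never lead.** Outside a further event of probability $KV^{\alpha-z^2}$, we have $\langle G_k,u_a\rangle\le z\sqrt{2L}$ for all $a\in\mathcal A$ and all $k$. We show by induction that every $a\in\mathcal A$ then has posterior mass $o(1)$ at every step.

Suppose this holds before step $k$. Because $p$ is supported on $\mathcal V_0$, we have $|\langle m_j,u_a\rangle|\le\mu+o(1)$ for $j<k$. Consequently,
$$p(a)\,e^{h_k\langle y_k,u_a\rangle}\le V^{2s_kz-\alpha+o(1)}.$$
This exponent is strictly smaller than the one in (A.12):

- if $s_k=0$, because $\alpha>0$;
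- if $0<s_k\le1$, because $2s_kz<\alpha+s_k^2$;
- if $s_k>1$, because $2s_kz-\alpha<s_k(\alpha+1)-\alpha\le2s_k-1$.

This completes the induction. It also shows that the final greedy token lies outside $\mathcal A$.

Accounting for smoothing, $q(\mathcal A)\le KV^{\alpha-z^2}+(K+1)/V$. By data processing,
$$\mathrm{KL}(p\|q)\ge p(\mathcal A)\ln\frac1{q(\mathcal A)}-\ln2\ge\big(\min\{z^2-\alpha,1\}-o(1)\big)L.$$
Taking the supremum over $z$ and $\alpha$ proves the theorem. $\square$

### A.5 The Optimal Schedule

By (A.7), level $s_k$ attains the minimum in (3) on the interval $[s_{k-1}s_k,\ s_ks_{k+1}]$. These intervals cover $[0,1]$. On the $k$-th interval, $(\alpha-s_k^2)/s_k$ runs from $s_{k-1}-s_k$ to $s_{k+1}-s_k$. This proves (4). The formula extends to repeated or zero levels by deleting them, with $\mathcal E=\infty$ if all levels vanish. Theorems 1 and 2 give the limiting exponent.

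For any linear solver, sort its truncated levels $\sigma_k$ and let $g$ be the largest gap in (4). Then $\sigma_K\le Kg$ and $1/\sigma_K\le(K+1)g$. Multiplying gives
$$g^2\ge\frac1{K(K+1)},$$
with equality exactly when all gaps equal $g$. In that case $\sigma_k=k/\sqrt{K(K+1)}<1$, so no level was truncated. This proves Corollary 1. $\square$

### A.6 Retention Limits

A candidate $j$ outranks a source $i$ exactly when $\langle Z,u_j-u_i\rangle>h(1-u_i^\top u_j)$. We show that, for fixed $s\ge0$ and uniformly in $i$,
$$\frac{\ln(1+M)}L\to\max\{1-s^2,0\}\quad\text{in probability}.\tag{A.13}$$
The source projection $\langle Z,u_i\rangle$ is $o(\sqrt L)$ in probability.

**Upper bound.** This is trivial for $s=0$, so let $s>0$. By (G2) and $a_{\max}<1$, with probability $1-o(1)$ no neighbor of $i$ outranks it. For fixed $0<\varepsilon<s$, with probability $1-o(1)$ every other candidate that does so has $\langle Z,u_j\rangle>(s-\varepsilon)\sqrt{2L}$. The expected number of such tokens is at most $V^{1-(s-\varepsilon)^2}$. Markov's inequality gives the upper bound, and also $\Pr[M=0]\to1$ when $s>1$.

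**Lower bound.** Let $s+\varepsilon<1$. Form $V^{1-(s+\varepsilon)^2-o(1)}$ disjoint groups of size $\lceil V^{(s+\varepsilon)^2}\rceil$ inside $\mathcal V_0\setminus\mathcal N(i)$. By (G1) and (G2), each group contains an outranking candidate with probability $1-o(1)$. By Markov's inequality, at least half of the groups do so with probability $1-o(1)$. This proves (A.13).

At $s=0$, (A.13) gives $M_{\rm end}=V^{1-o(1)}$ in probability. Since $0\le M\le M_{\rm end}$, bounded convergence yields the three limits in Proposition 3. $\square$

## Appendix B Details of the Masked Lower Bound

**The text.** Let $\mathbb F$ be the largest field of characteristic two with $|\mathbb F|^n\le V$. Then $\ln|\mathbb F|=(1-o(1))L/n$. For large $V$, choose distinct $t_1,\dots,t_n\in\mathbb F$, and identify $\mathbb F^n$ with part of the vocabulary.

Draw independent uniform polynomials $f_1,\dots,f_n$ with $\deg f_j<j$. Let $p$ be the law of the sequence
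$$x_i=(f_1(t_i),\dots,f_n(t_i)),\qquad i=1,\dots,n.$$
Call a partial assignment *consistent* if it extends to a sequence in the support of $p$. Given a consistent context of $c$ tokens, the coordinates $j>c$ of any other token are independent and uniform. Its remaining coordinates are determined.

**Coupling the proposals.** Draw independent uniform symbols $X_{k,i,j}\in\mathbb F$ in advance, for $0\le k\le K$ and $i,j\in[n]$. Use $X_{k,i,j}$ for each undetermined coordinate $j$ of the proposal at position $i$ in round $k$.

A proposal that is uniform on the whole vocabulary equals $(X_{k,i,j})_j$ with probability $|\mathbb F|^n/V$, and otherwise lies outside $\mathbb F^n$. Generate the potential smoothing tokens in this way with index $k=0$, and count them among the proposals of round 1.

Put $c_0=0$. Let $c_k$ be the largest size of a consistent partial assignment made of proposals from rounds up to $k$. This sequence is nondecreasing, and a consistent context in round $k$ has at most $c_{k-1}$ tokens. Hence every proposal in $\mathbb F^n$ from rounds up to $k$ agrees with its pre-drawn symbols in all coordinates $j>c_{k-1}$.

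**Proof of Theorem 3.** If the output lies in the support of $p$, then $c_K=n$. For each $k$ there are then $c_k$ proposals at distinct positions with the following property: for every $j$ with $c_{k-1}<j\le c_k$, their pre-drawn $j$-th symbols lie on a polynomial of degree less than $j$.

There are at most $(K+2)^{nK}$ choices for the indices of these witnesses, and each choice determines $(c_k)$. Fix one. The condition for coordinate $j$ has probability $|\mathbb F|^{-(c_k-j)}$, and different coordinates are independent. By Cauchy–Schwarz, the total exponent satisfies
$$\sum_{k=1}^K\binom{c_k-c_{k-1}}2\ge\frac12\Big(\frac{n^2}K-n\Big).$$
A union bound and data processing now give
$$\mathrm{KL}(p\|q)\ge-\ln q(\operatorname{supp}p)\ge\frac12\Big(\frac{n^2}K-n\Big)\ln|\mathbb F|-nK\ln(K+2).$$
Dividing by $nL$ proves the theorem. $\square$
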